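\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vhi}{\overline{V}}

\begin{document}
\title{The Price of Cross-Entropy Training in\\ Lossy Single-Server Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weng \emph{et al.} learn lossy, weakly private retrieval schemes by training against a cross-entropy adversary, and they evaluate the schemes by the server's guessing accuracy. We determine exactly how much a global optimum of this training objective can lose in the worst case. Our examples are long, independent Gaussian files whose spectrum is arbitrarily close to a truncated $1/f$ law, the usual second-order model of natural images. With $\M$ files and a fixed answer length, every global optimum can have an accuracy $(1+o(1))\M/(e\ln\M)$ times that of downloading a compressed subset of the files at the same rate and distortion. No dataset gives a larger factor. We also find the exact worst case for every $\alpha$-loss with $1<\alpha<\infty$. In the opposite direction the loss is bounded: for long, independent Gaussian files with a common spectrum, time-shared subset downloads achieve the optimal mean rate under mutual information leakage up to a factor $e$, and this constant is sharp. For white Gaussian files we give the optimal rate explicitly.
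\end{abstract}

\section{Introduction}

Private information retrieval from a single server requires downloading the whole dataset if privacy is to be perfect and information-theoretic~\cite{Chor}. The download can be reduced by tolerating some leakage about the requested index and some distortion in the retrieved file. Weng, Yakimenka, Lin, Rosnes, and Kliewer~\cite{Weng} introduced this three-way trade-off and proposed two constructions. In the first, the user downloads a compressed random subset of the files that contains her request. In the second, neural networks learn the query, the answer, and the decoder while playing against an adversary network.

The learned schemes are trained with cross-entropy, which measures leakage by mutual information (MI). They are evaluated by \emph{accuracy}, the probability that the server guesses the request. We ask what this method would deliver with unlimited data, unlimited networks, and perfect optimization. The question matters because the encoder and the adversary face similar tasks. Given the query, the encoder spreads bits over the files and the adversary spreads probability over them. For $1/f$ files the two tasks turn out to be the same, and their contributions to the training objective cancel.

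Unless stated otherwise, our results concern independent Gaussian files with a common spectrum, a uniform request, and the limit of large file size. The contributions are as follows.
\begin{itemize}
\item For a $1/f$ spectrum, a rate below $1/2$ nat per symbol, and a critical weight on distortion, every query distribution with positive posteriors is globally optimal once the low-frequency cutoff is small enough. Each $\alpha$-loss has the same defect on the spectrum $1/f^{1/\alpha}$ at rates below $1/(2\alpha)$ (Theorem~\ref{thm:flat}).
\item We find the exact worst-case accuracy of a global optimum, for every number of files and every finite $\alpha\ge1$ (Theorem~\ref{thm:price}). The upper bound holds for all datasets. With cross-entropy and ten files, every optimum can have accuracy $0.57$ where a subset download has accuracy $0.2$. With a thousand files, the figures are $0.43$ and $0.01$.
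\item With many files, the loss does not require a tuned spectrum. For any fixed spectrum, answer rate, and nontrivial distortion level, the accuracy of MI-optimal schemes tends to that of time-sharing between full disclosure and downloading nothing (Theorem~\ref{thm:many}).
\item For white Gaussian files we identify all optima of the cross-entropy objective, and we evaluate the rate-distortion-leakage function of \cite{Weng} under MI leakage (Theorem~\ref{thm:white}). For every spectrum, time-shared subset downloads are within a factor $e$ of the optimal mean rate under MI leakage. No smaller constant works for all spectra and numbers of files (Theorem~\ref{thm:e}).
\end{itemize}
These are statements about the optima of the objective. We make no claim about which scheme gradient descent finds.

\subsection{Related Work}

Lin \emph{et al.}~\cite{Lin} found the lossless single-server trade-off under both MI and maximal leakage. For the lossy problem, \cite[Thm.~1]{Weng} gives a variational formula, which is evaluated there numerically for Gaussian files. Yakimenka \emph{et al.}~\cite{Yak} treat i.i.d.\ finite-alphabet files under the accuracy metric. They reduce the problem to an optimization over query distributions and per-file distortions, with closed forms at the two extremes of leakage. Lemma~\ref{lem:profile} below is the Gaussian version of their reduction. Neither lossy paper compares the schemes that are optimal under the two metrics.

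It is well known that Shannon leakage and guessing probability can disagree~\cite{Smith}. The sharp inequalities between them are classical~\cite{FM}, and Sason and Verd\'u~\cite{SV} extended them to other orders. We restate these as Lemma~\ref{lem:fano}. Nguyen, Wainwright, and Jordan~\cite{NWJ} and Duchi, Khosravi, and Ruan~\cite{DKR} characterized the losses that lead to the same optimal quantizers for every family of quantizers. Those results allow an arbitrary feasible family. In retrieval the feasible set is dictated by source coding, so it is not clear that an extremal distribution for these inequalities can ever be optimal. Theorem~\ref{thm:price} shows that it can be the only optimum, while a scheme at the opposite extreme meets the same constraints.

Adversarial training of privacy mechanisms was developed in \cite{Huang}, and the $\alpha$-loss is from \cite{Liao}. The cancellation in Theorem~\ref{thm:flat} is a source coding counterpart of proportional betting~\cite{Kelly}, \cite[Ch.~6]{CT}. For the spectra of natural images see \cite{Ruderman}, and for their power-law distortion at low rates see \cite{MF}. The queries in Theorem~\ref{thm:white} are known in local differential privacy as subset selection~\cite{YB}.

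\section{Preliminaries and System Model}

\subsection{Notation}

Logarithms are natural, and rates are in nats per symbol unless bits are specified. We write $[n]=\{1,\dots,n\}$ and $\ln^+z=\max\{\ln z,0\}$. Entropy, binary entropy, and binary relative entropy are denoted by $H$, $h$, and $d(\cdot\|\cdot)$.

\subsection{Single-Server Information Retrieval}

A server stores $\M\ge2$ files of $\beta$ symbols each. The request $M$ is uniform on $[\M]$. The user sends a randomized query $Q$ from a finite alphabet of any size, and $(M,Q)$ is independent of the files. The answer $A$ is a function of $Q$ and the files. The user estimates file $M$ from $(A,M,Q)$, and distortion is the expected squared error per symbol.

A scheme has \emph{fixed rate} $R$ if, for each query, $A$ takes at most $e^{\beta R}$ values. It has \emph{mean rate} $R$ if the answers to each query are prefix-free and their overall expected length is at most $\beta R$. The networks of \cite{Weng} have a fixed rate, whereas \cite[Thm.~1]{Weng} concerns the mean rate.

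A \emph{spectrum} is a continuous nonincreasing function $S\colon[0,1]\to(0,\infty)$. We take the files to be independent. In some orthonormal basis, each has independent Gaussian coordinates with known means and variances $S(i/\beta)$, $i\in[\beta]$. The limiting distortion-rate function of a file is
\begin{equation}\label{eq:drf}
\Delta(r)=\min\Bigl\{\int_0^1S(x)e^{-2\rho(x)}dx:\ \rho\ge0,\ \int_0^1\rho(x)\,dx\le r\Bigr\}.
\end{equation}
It is continuous, convex, and strictly decreasing. Reverse water-filling~\cite[Thm.~10.3.3]{CT} parametrizes it by a water level $\theta$:
\begin{equation}\label{eq:water}
r=\int_0^1\tfrac12\ln^+\frac{S(x)}{\theta}\,dx,\qquad \Delta(r)=\int_0^1\min\{S(x),\theta\}\,dx .
\end{equation}

\begin{definition}
A \emph{profile} is a query distribution $P_{Q|M}$ together with an allocation $r(q)\in[0,\infty)^{\M}$ for each query $q$. Let $p(q)$ be the posterior of $M$ given $Q=q$, and write $p=p(Q)$ and $r=r(Q)$. The distortion, accuracy, and MI leakage of the profile are
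\[
D=\E\sum_mp_m\Delta(r_m),\qquad L=\E\max_mp_m,\qquad I=\ln\M-\E H(p).
\]
The profile has fixed rate $R$ if $\sum_mr_m\le R$ always, and mean rate $R$ if $\E\sum_mr_m\le R$.
\end{definition}

\begin{lemma}\label{lem:profile}
For every scheme with file size $\beta$, there is a profile with the same query distribution and rate whose distortion is larger by a factor of at most $1+\epsilon_\beta$. Here $\epsilon_\beta\to0$ depends only on $S$. Conversely, every profile is achieved, as $\beta\to\infty$, by schemes with the same query distribution and rate.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lemmas}.\end{IEEEproof}

We may therefore work with profiles. Any single pair $(p,r)$ generates a profile by cyclic shifts: take $P_{Q|M}(q|m)=p_{m-q}$ and $r_m(q)=r_{m-q}$, with indices modulo $\M$. Time-sharing, with the choice announced in the query, averages $D$, $L$, $I$, and the mean rate.

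In the \emph{subset scheme} $(N,\rho)$ of \cite[Sec.~III-C]{Weng}, the query is a random $N$-subset containing $M$, and each file in it is sent at rate $\rho$. Its rate is $N\rho$, and it has $D=\Delta(\rho)$, $L=1/N$, and $I=\ln(\M/N)$.

\subsection{Problem Formulation}

The adversary observes $Q$, outputs a probability vector $w$, and earns $s(w_M)$. For $1\le\alpha<\infty$ we take $s$ to be the negative $\alpha$-loss:
\[
s(z)=\ln z\quad(\alpha=1),\qquad s(z)=\frac{z^{1-1/\alpha}-1}{1-1/\alpha}\quad(\alpha>1).
\]
Cross-entropy is the case $\alpha=1$. Let
\begin{equation}\label{eq:V}
V(p)=\max\Bigl\{\sum_mp_ms(w_m):\ w\ge0,\ \sum_mw_m\le1\Bigr\}.
\end{equation}
By the inequalities of Gibbs and H\"older, the unique maximizer is $w=\tilde p$, where $\tilde p_m=p_m^\alpha/\sum_jp_j^\alpha$. Thus $V(p)=-H(p)$ for $\alpha=1$, and $V(p)=(\|p\|_\alpha-1)/(1-1/\alpha)$ otherwise. On the probability simplex, $V$ is continuous, symmetric, and strictly convex. The best adversary earns $J=\E V(p)$, which equals $I-\ln\M$ when $\alpha=1$.

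\begin{definition}
For $R,\eta>0$, a \emph{trained profile} is a minimizer of $J+\eta D$ among the profiles of fixed rate $R$.
\end{definition}

For $\alpha=1$ this is the population version of the objective in \cite[Sec.~IV-A]{Weng}, with unrestricted networks. In this case we also use Gibbs' inequality in the form
\begin{equation}\label{eq:gibbs}
-H(p)+\sum_mp_mc_m\ge-\ln\sum_me^{-c_m},
\end{equation}
where equality holds if and only if $p_m\propto e^{-c_m}$.

Two functions on $[1/\M,1]$ relate $J$ to the accuracy. The first is
\[
\Vlo(L)=V\Bigl(L,\frac{1-L}{\M-1},\dots,\frac{1-L}{\M-1}\Bigr).
\]
The second, $\Vhi$, is the piecewise linear interpolation of $s$ at the points $1/N$, $N\in[\M]$. Both increase strictly and continuously from $s(1/\M)$ to $0$. The function $\Vlo$ is convex, and $\Vhi$ is concave with $\Vhi\le s$.

\begin{lemma}[\cite{FM,SV}]\label{lem:fano}
Every query distribution satisfies $\Vlo(L)\le J\le\Vhi(L)$.
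\end{lemma}
\begin{IEEEproof}A short proof is included in Appendix~\ref{app:lemmas}.\end{IEEEproof}

\section{Accuracy of Optimally Trained Schemes}

We first exhibit a spectrum on which the training objective is flat. We then perturb it to obtain the exact worst case. Finally, we treat arbitrary spectra with many files.

\subsection{A Flat Training Objective}

For a cutoff $x_0\in(0,1)$, define
\[
S_0(x)=\max\{x,x_0\}^{-1/\alpha},\qquad \bar r=\frac{1-x_0}{2\alpha}.
\]
For $\alpha=1$ this is a truncated $1/f$ spectrum. It also describes images whose power decays as the inverse square of the spatial frequency $f$, since the number of planar frequencies below $f$ is proportional to $f^2$.

\begin{lemma}\label{lem:spectrum}
The distortion-rate function of $S_0$ is
\[
\Delta_0(r)=\begin{cases}1-s(x_0+2\alpha r)/\alpha,&0\le r\le\bar r,\\ e^{-2(r-\bar r)},&r\ge\bar r.\end{cases}
\]
Let $\psi$ be smooth on $[0,\infty)$ and zero on $[\bar r,\infty)$. For all small $\varepsilon>0$, the function $\Delta_0+\varepsilon\psi$ is the distortion-rate function of a spectrum $S_\varepsilon$, and $S_\varepsilon/S_0\to1$ uniformly as $\varepsilon\to0$.
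\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lemmas}.\end{IEEEproof}

For $0<R\le\bar r$, put
\[
Y=\M x_0+2\alpha R,\qquad \eta_0=\alpha Y^{1/\alpha-1},\qquad C=\eta_0\Bigl(1-\frac{s(Y)}{\alpha}\Bigr),\qquad \omega(r)=\frac{x_0+2\alpha r}{Y}.
\]

\begin{theorem}\label{thm:flat}
For the spectrum $S_0$ and fixed rate $0<R\le\bar r$, the minimum of $J+\eta_0D$ is $C$. A query distribution attains it, with a suitable allocation, if and only if $\tilde p_m(q)\ge x_0/Y$ for all $m$ and all queries $q$ that occur.
\end{theorem}
\begin{IEEEproof}
The identity $s(y)=Y^{1-1/\alpha}s(y/Y)+s(Y)$ and Lemma~\ref{lem:spectrum} give
\begin{equation}\label{eq:key}
\eta_0\Delta_0(r)=C-s(\omega(r)),\qquad 0\le r\le\bar r.
\end{equation}
Hence
\begin{equation}\label{eq:cancel}
J+\eta_0D=C+\E\Bigl[V(p)-\sum_mp_ms(\omega(r_m))\Bigr].
\end{equation}
The rate constraint is equivalent to $\sum_m\omega(r_m)\le1$. By \eqref{eq:V}, the bracket is nonnegative, and it vanishes exactly when $\omega(r_m)=\tilde p_m$ for all $m$. These equations have a nonnegative solution $r$ exactly when every $\tilde p_m\ge x_0/Y$.
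\end{IEEEproof}

The threshold $x_0/Y$ tends to zero with the cutoff. For cross-entropy, we have $\eta_0=1$, and all query distributions above the threshold, with their best allocations, satisfy
\[
I+D=1+\ln\frac{\M}{\M x_0+2R}.
\]
Two of them with equal distortion thus have equal MI, however different their accuracies may be.

Other weights give only the ends of the trade-off. Indeed, by \eqref{eq:gibbs}, a trained allocation maximizes $\sum_m(x_0+2r_m)^\eta$. For $\eta<1$ it is uniform and the query reveals nothing. For $\eta>1$ it spends the whole rate on one file.

\subsection{The Exact Worst Case}

Define $\Phi=\Vlo^{-1}\circ\Vhi$. For cross-entropy, $\Phi(1/N)$ is the solution $L\ge1/\M$ of
\begin{equation}\label{eq:phi}
h(L)+(1-L)\ln(\M-1)=\ln N .
\end{equation}

\begin{theorem}\label{thm:price}
Fix $\M\ge2$ and $1\le\alpha<\infty$.

\emph{(a)} Consider any dataset and any class of schemes or profiles, such as those meeting given rate and distortion constraints. If the class has a member of accuracy $L'$, then every member that minimizes $J$ has accuracy at most $\Phi(L')$.

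\emph{(b)} Let $0<R<1/(2\alpha)$, $1/\M<L<1$, and $\delta>0$. There exist $x_0\in(0,\delta)$, a spectrum $S$ with $|S/S_0-1|\le\delta$, and a number $D^*$ such that the following hold for $\eta=\eta_0$.
\begin{enumerate}
\item Trained profiles exist, and all have accuracy $L$ and distortion $D^*$. If schemes of fixed rate $R$ have $\beta\to\infty$ and objective values tending to the minimum, then their accuracies tend to $L$ and their distortions tend to $D^*$.
\item If $\Vhi(L')\ge\Vlo(L)+\delta$, then time-sharing two subset schemes gives accuracy $L'$, fixed rate $R$, and distortion at most $D^*$.
\item For $\alpha=1$, the conclusion of 2) holds at any fixed rate $R'\in(0,R]$ with $\Vhi(L')-\ln(R/R')\ge\Vlo(L)+\delta$. Moreover, the minimizers of $J+\eta D$ do not change if only the mean rate is constrained to be $R$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:price}.\end{IEEEproof}

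A trained profile minimizes $J$ among the profiles with its rate and no larger distortion, so part (a) applies to it. Part (b) realizes every $L\in(1/\M,\Phi(L'))$ by taking $\delta$ small. Hence $\Phi(L')$ is exactly the supremum of the trained accuracy over instances in which accuracy $L'$ is feasible at the same rate and distortion.

\begin{corollary}\label{cor:ratio}
As $\M\to\infty$, the worst-case accuracy ratio $\sup_{L'}\Phi(L')/L'$ is
\[
(1+o(1))\frac{\M}{e\ln\M}\quad\text{for }\alpha=1,\qquad\qquad \Theta(\M^{1/\alpha})\quad\text{for fixed }\alpha>1 .
\]
For $\alpha=1$, compare a trained profile of fixed rate $R$ with a profile of fixed rate $R'$, for the same spectrum, whose accuracy and distortion are no larger. The supremum of $R/R'$ over all spectra and all such pairs is also $(1+o(1))\M/(e\ln\M)$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:price}.\end{IEEEproof}

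Both ratios should be compared with $\M$, the factor that separates perfect privacy from full disclosure.

\subsection{Arbitrary Spectra With Many Files}

The spectrum in Theorem~\ref{thm:price} depends on $\M$ and $L$. The next result fixes the spectrum in advance and allows approximate optimization.

\begin{theorem}\label{thm:many}
Fix a spectrum, a rate $R>0$, and $D\in(\Delta(R),\Delta(0))$. For each $\M$, take a profile of fixed rate $R$ and distortion at most $D$ whose MI leakage is within a factor $1+o(1)$ of the infimum under these constraints. As $\M\to\infty$, its accuracy tends to
\[
g=\frac{\Delta(0)-D}{\Delta(0)-\Delta(R)} .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:many}.\end{IEEEproof}

The same limit is obtained by announcing the request with probability $g$ and downloading nothing otherwise. For example, take a constant spectrum, $R=4$ bits, and $D=\Delta(R/4)$. A subset scheme has accuracy $1/4$ for every $\M\ge4$, whereas $g=(1-2^{-2})/(1-2^{-8})>3/4$.

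\section{Rate-Distortion-Leakage Trade-off Under Mutual Information}

We now take MI itself as the privacy metric and ask how much the subset schemes can be improved. Throughout this section, $\alpha=1$.

\subsection{Optimal Download Rate for White Gaussian Files}

Let $S\equiv\sigma^2$, so that $\Delta(r)=\sigma^2e^{-2r}$. This is the synthetic model of \cite{Weng}. In the \emph{noisy subset scheme} $(N,\tau,\rho)$, the query is an $N$-subset that contains $M$ with probability $\tau$. It is chosen uniformly given whether or not it contains $M$, and $\tau=1$ if $N=\M$. Each file in the subset is sent at rate $\rho$. The rate, distortion, and leakage are
\begin{equation}\label{eq:noisy}
\Bigl(N\rho,\ \ \sigma^2(1-\tau+\tau e^{-2\rho}),\ \ d(\tau\|N/\M)\Bigr).
\end{equation}

\begin{theorem}\label{thm:white}
Let $S\equiv\sigma^2$.

\emph{(a)} For $R,\eta>0$, put $t=\eta\sigma^2$ and
\[
Z_N=N\exp\bigl(-te^{-2R/N}\bigr)+(\M-N)e^{-t},\qquad N\in[\M].
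\]
The minimum of $I+\eta D$ at fixed rate $R$ is $\ln\M-\ln\max_NZ_N$. A profile attains it if and only if each query has the posterior and allocation of a noisy subset scheme in which $N$ maximizes $Z_N$, $\rho=R/N$, and $\tau=N\exp(-te^{-2R/N})/Z_N$.

\emph{(b)} Let $\tau_N(I)$ be the largest $\tau\le1$ with $d(\tau\|N/\M)\le I$. For $D,I>0$, the infimum of the mean rates that achieve distortion at most $D$ and MI leakage at most $I$ is the lower convex envelope, in $(D,I)$, of
\[
\min_{N\in[\M]}\ \frac N2\ln^+\frac{\tau_N(I)}{\tau_N(I)-1+D/\sigma^2}.
\]
Terms whose denominator is not positive are omitted.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:white}.\end{IEEEproof}

In part (a), $\tau<1$ whenever $N<\M$. Thus a trained profile that leaks anything will sometimes return no information about the requested file.

\subsection{Achievable Schemes Based on Subsets}

\begin{theorem}\label{thm:e}
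For every spectrum, every $\M$, and every profile of mean rate $R$, some time-sharing of subset schemes has the same distortion, no larger MI leakage, and mean rate $eR$. The statement is false for every constant smaller than $e$, even for white Gaussian files.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:e}.\end{IEEEproof}

The two metrics therefore behave asymmetrically. Subset schemes lose at most a factor $e$ in mean rate when judged by MI. Schemes that are optimal for MI can lose a factor of order $\M/\ln\M$ when judged by accuracy. The examples that approach $e$ have many files and distortion close to $\sigma^2$.

\section{Numerical Results}

Equation~\eqref{eq:phi} gives $\Phi(0.2)\in(0.57,0.58)$ and $\Phi(0.5)\in(0.86,0.87)$ for $\M=10$, the number of files in the image experiments of \cite{Weng}. For $\M=1000$, it gives $\Phi(0.01)\in(0.43,0.44)$.

A gap is already present for the Gaussian parameters of \cite{Weng}, namely $\M=4$, $\sigma^2=9$, and $R=2$ bits, taken here with $\beta\to\infty$. For $\eta=0.4$, Theorem~\ref{thm:white} gives
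\[
(Z_1,Z_2,Z_3,Z_4)\approx(0.8805,\ 0.8678,\ 0.7462,\ 0.6612).
\]
Every trained profile therefore has $N=1$, accuracy $0.907$, and distortion $1.348$. The subset schemes with $N=1$ and $N=2$ have $(L,D)=(1,0.5625)$ and $(0.5,2.25)$. Time-sharing them gives distortion $0.877$ at accuracy $0.907$. The exact optimum of the training objective thus has about $54\%$ more distortion than this baseline at the same rate and accuracy.

Finally, the five CIFAR-10 operating points at rate $1/4$ bit in \cite[Tab.~II]{Weng} all lie within $0.002$ of
\[
D=0.035+0.0243\ln(1/L).
\]
Lemma~\ref{lem:spectrum} predicts this logarithmic law for subset schemes on a scaled $1/f$ source with a small cutoff. The agreement suggests that the flat case is relevant to image data. It is only an observation, and the heat maps in \cite{Weng} show that the networks examined there found subset-like schemes.

\section{Conclusion}

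We determined the exact worst-case accuracy of retrieval schemes that are optimal for cross-entropy or for an $\alpha$-loss of finite order $\alpha>1$. For cross-entropy, the worst case is approached by Gaussian files with nearly $1/f$ spectra. Since the loss occurs at the global optimum, more data and larger networks cannot be relied on to remove it. It disappears for the linear score $s(z)=z-1$, the known $\alpha\to\infty$ limit~\cite{Liao}, for which $J=L-1$. If MI is the intended metric, then for long, independent Gaussian files with a common spectrum, no scheme improves the mean rate of time-shared subset downloads by more than a factor $e$.

\appendices

\section{Proofs of Lemmas~\ref{lem:profile}--\ref{lem:spectrum}}\label{app:lemmas}

\textbf{Lemma~\ref{lem:profile}.} Given a scheme with files $X^{(1)},\dots,X^{(\M)}$, put $r_m(q)=I(X^{(m)};A\mid Q=q)/\beta$. The files are independent given $Q=q$, so $\beta\sum_mr_m(q)\le H(A\mid Q=q)$. The profile therefore meets the rate constraint, whether fixed or mean.

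Given $(Q,M)=(q,m)$, the estimate is a function of $A$, and the joint law of $A$ and the files does not depend on $m$. By the Gaussian rate-distortion converse~\cite[Thm.~10.3.3]{CT}, the conditional distortion is at least $\Delta^{(\beta)}(r_m(q))$. Here $\Delta^{(\beta)}$ is \eqref{eq:drf} with $S(x)$ replaced by $S(\lceil\beta x\rceil/\beta)$. Since $S$ is positive and uniformly continuous, $S(x)\le(1+\epsilon_\beta)S(\lceil\beta x\rceil/\beta)$ with $\epsilon_\beta\to0$. Hence $\Delta\le(1+\epsilon_\beta)\Delta^{(\beta)}$.

Conversely, on query $q$ the server encodes each file $m$ separately, using $\lfloor\beta r_m(q)/\ln2\rfloor$ bits. Approximate $S$ from above by a step function with finitely many steps, and apply the Gaussian rate-distortion theorem on each step. This gives codes whose distortion tends to $\Delta(r_m(q))$.

\textbf{Lemma~\ref{lem:fano}.} Sort $p$ in decreasing order. Averaging over the permutations that fix the first coordinate gives $V(p)\ge\Vlo(p_1)$. Next, write $p=\sum_N\lambda_Nu_N$, where $u_N$ is uniform on $[N]$, $\lambda_N=N(p_N-p_{N+1})$, and $p_{\M+1}=0$. Then $\sum_N\lambda_N=1$ and $\sum_N\lambda_N/N=p_1$. Since $V(u_N)=s(1/N)$,
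\[
V(p)\le\sum_N\lambda_Ns(1/N)\le\Vhi(p_1).
\]
Taking expectations and applying Jensen's inequality to $\Vlo$ and $\Vhi$ proves the lemma.

\textbf{Lemma~\ref{lem:spectrum}.} For $\varepsilon\ge0$ and $r\in[0,\bar r]$, define
\[
T(r)=1-\frac{s(x_0+2\alpha r)}{\alpha}+\varepsilon\psi(r),\qquad \theta(r)=-\frac{T'(r)}2,\qquad x(r)=-\frac{2\theta(r)}{\theta'(r)} .
\]
For $\varepsilon=0$, we obtain $x(r)=x_0+2\alpha r$ and $\theta(r)=x(r)^{-1/\alpha}$. The conditions $\theta>0$, $\theta'<0$, $x>0$, and $x'>0$ are strict and involve only the first three derivatives of $T$. They therefore persist on $[0,\bar r]$ for small $\varepsilon$. Since $\psi$ and its derivatives vanish at $\bar r$, we have $T(\bar r)=\theta(\bar r)=x(\bar r)=1$.

Set $S_\varepsilon(x(r))=\theta(r)$, and let $S_\varepsilon=\theta(0)$ on $[0,x(0)]$. This is a spectrum. It equals $S_0$ for $\varepsilon=0$, and it converges uniformly to $S_0\ge1$ as $\varepsilon\to0$ because $x(\cdot)$ and $\theta(\cdot)$ converge uniformly.

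At water level $\theta(r)$, the rate and distortion in \eqref{eq:water} are
\[
\hat R(r)=\int_0^{x(r)}\tfrac12\ln\frac{S_\varepsilon(z)}{\theta(r)}\,dz,\qquad
\hat D(r)=\theta(r)x(r)+\int_{x(r)}^1S_\varepsilon(z)\,dz .
\]
We have $\hat R(0)=0$ and $\hat R'=-x\theta'/(2\theta)=1$. We also have $\hat D(\bar r)=1$ and $\hat D'=x\theta'=-2\theta=T'$. Hence $\hat R(r)=r$ and $\hat D=T$. For $r\ge\bar r$, all coordinates are active, and the distortion equals the water level $e^{-2(r-\bar r)}$.

\section{Proofs of Theorem~\ref{thm:price} and Corollary~\ref{cor:ratio}}\label{app:price}

\textbf{Upper bound.} Let the minimizer have values $(L,J)$, and let the other member have values $(L',J')$. Lemma~\ref{lem:fano} gives $\Vlo(L)\le J\le J'\le\Vhi(L')$, which proves (a).

\textbf{Construction.} Let $p^*=(L,\frac{1-L}{\M-1},\dots,\frac{1-L}{\M-1})$. As $x_0\to0$, we have $\bar r\to1/(2\alpha)$, $Y\to2\alpha R$, and $\omega(R/N)\to1/N$. We can therefore choose $x_0<\delta$ such that
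\begin{equation}\label{eq:choice}
R<\bar r,\qquad \frac{x_0}{Y}<\min_m\tilde p^*_m,\qquad \ln\frac{Y}{2\alpha R}\le\frac\delta2,\qquad s(\omega(R/N))\ge s(1/N)-\frac\delta2\quad(N\in[\M]).
\end{equation}
Define $r^*$ by $\omega(r^*_m)=\tilde p^*_m$. Then $r^*=(a,b,\dots,b)$, where $a>b>0$ and $a+(\M-1)b=R$.

Choose a smooth $\chi\ge0$ that equals $1$ on $[0,R]$ and $0$ on $[\bar r,\infty)$, and set
\[
\psi(r)=(r-a)^2(r-b)^2\chi(r).
\]
Take $\varepsilon>0$ so small that Lemma~\ref{lem:spectrum} applies, $|S_\varepsilon/S_0-1|\le\delta$, and $\eta_0\varepsilon\max\psi\le\delta/2$. Let $S=S_\varepsilon$, so that $\Delta=\Delta_0+\varepsilon\psi$.

\textbf{Trained profiles.} By \eqref{eq:key}, a profile of fixed rate $R$ has $J+\eta_0D=C+\E\Psi(p,r)$, where
\[
\Psi(p,r)=\Bigl[V(p)-\sum_mp_ms(\omega(r_m))\Bigr]+\eta_0\varepsilon\sum_mp_m\psi(r_m).
\]
Both terms are nonnegative. If the first vanishes, then $\tilde p_m=\omega(r_m)>0$ for all $m$. Thus $p$ has full support and $\sum_mr_m=R$. If the second also vanishes, then every $r_m$ is $a$ or $b$. Since $a+(\M-1)b=R$ and $a\ne b$, exactly one entry is $a$.

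The zeros of $\Psi$ are therefore precisely the simultaneous permutations of $(p^*,r^*)$. The cyclic profile generated by this pair attains the value $C$. Every minimizer has accuracy $L$, value $J=\Vlo(L)$, and distortion
\[
D^*=\bigl(C-\Vlo(L)\bigr)/\eta_0 .
\]

Because $\omega\ge x_0/Y>0$, the function $\Psi$ is continuous on the compact set of admissible pairs. It is thus bounded away from zero outside any neighborhood of its zeros. Consequently, $\E\Psi\to0$ implies that the accuracy tends to $L$ and that $J\to\Vlo(L)$. For a sequence of schemes with $\beta\to\infty$ and objective tending to $C$, Lemma~\ref{lem:profile} gives profiles with the same accuracies, the same values of $J$, and $\E\Psi\to0$. Since $J$ and $J+\eta_0D$ both converge, the distortions of the schemes tend to $D^*$. This proves 1).

\textbf{Subset schemes.} By \eqref{eq:key}, \eqref{eq:choice}, and the choice of $\varepsilon$,
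\[
\eta_0\Delta(R/N)\le C-s(1/N)+\delta\qquad(N\in[\M]).
\]
Time-share two consecutive values of $N$ so that the mean of $1/N$ is $L'$. The resulting distortion $D'$ satisfies $\eta_0D'\le C-\Vhi(L')+\delta\le\eta_0D^*$. This proves 2).

Now let $\alpha=1$. For $R'\le R$, we have $\omega(R'/N)\ge2R'/(NY)$, and hence
\[
\Delta(R'/N)\le C+\ln N+\ln(R/R')+\delta .
\]
The same time-sharing proves the first claim of 3).

\textbf{Mean rate.} For $y\ge1$, we have $e^{1-y}\ge1-\ln y$, since the difference vanishes at $1$ and has derivative $1/y-e^{1-y}\ge0$. Thus $\Delta(r)\ge1-\ln(x_0+2r)$ for every $r\ge0$. For a profile of mean rate $R$, \eqref{eq:gibbs} and Jensen's inequality give
\[
J+D\ge1-\E\ln\Bigl(\M x_0+2\sum_mr_m\Bigr)\ge1-\ln Y=C .
\]
Equality requires $\sum_mr_m=R$ almost surely. So every minimizer has fixed rate $R$, which completes 3).

\textbf{Corollary~\ref{cor:ratio} for $\alpha=1$.} If $L=\Phi(L')$, then $\Vlo(L)\le\ln L'$, so $L/L'\le Le^{-\Vlo(L)}$.

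For the rate ratio, let a trained profile have accuracy $L$ and distortion $D$, and put $N=\lceil e^{-\Vlo(L)}\rceil\le\M$. The subset scheme $(N,R/N)$ has $J=-\ln N\le\Vlo(L)$. Lemma~\ref{lem:fano} and the optimality of the trained profile then give $D\le\Delta(R/N)$. A profile with fixed rate $R'$ and accuracy at most $L$ has $\E\sum_mp_mr_m\le R'L$. By convexity, its distortion is at least $\Delta(R'L)$. If this distortion is at most $D$, then $R/R'\le LN\le1+Le^{-\Vlo(L)}$.

It remains to bound $Le^{-\Vlo(L)}$. If $L\le1/\ln^2\M$, it is at most $\M/\ln^2\M$. Otherwise, $h(L)\le L\ln(e/L)$ gives, uniformly in $L$,
\[
Le^{-\Vlo(L)}\le\M Le^{-L\ln(\M L/e)}\le\M Le^{-(1-o(1))L\ln\M}\le(1+o(1))\frac{\M}{e\ln\M}.
\]

For the lower bounds, take $L=1/\ln\M$ and $\delta=1/\M$. Then $e^{-\Vlo(L)}=(1+o(1))\M/e$ and $\Vhi(L)=\ln L+o(1)$. The choice $1/L'=\lfloor e^{-\Vlo(L)}\rfloor$ has $\Phi(L')\ge L$ and gives the accuracy ratio. Item 3), with $L'=L$ and $\ln(R/R')=\Vhi(L)-\Vlo(L)-\delta$, gives the rate ratio.

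\textbf{Corollary~\ref{cor:ratio} for $\alpha>1$.} Put $\gamma=1-1/\alpha$. We have $L\le\|p^*\|_\alpha\le L+(\M-1)^{-\gamma}$. The first inequality and $\Vhi\le s$ give $\Phi(L')\le(L')^\gamma$, so the ratio is at most $\M^{1/\alpha}$. The second gives $\Phi(1/N)\ge N^{-\gamma}-(\M-1)^{-\gamma}$. Taking $N=\lfloor\M/2\rfloor$ yields a ratio of order $\M^{1/\alpha}$.

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

Use the subset scheme $(1,R)$ with probability $g$, and the scheme $(\M,0)$ otherwise. This has distortion $D$ and leakage $g\ln\M$. The given profiles therefore have $I\le(g+o(1))\ln\M$.

Let $\rho=r_M(Q)$ be the rate assigned to the requested file. For an integer $n\ge2$, put $\pi_n=\Pr(\rho>R/n)$. For each query, fewer than $n$ files receive a rate above $R/n$. Conditioning on whether $M$ is among them gives
\[
H(M\mid Q)\le\ln2+\pi_n\ln n+(1-\pi_n)\ln\M .
\]
Thus $I\ge\pi_n\ln(\M/n)-\ln2$, and $\limsup\pi_n\le g$ for each fixed $n$. Fano's inequality gives $\limsup L\le g$ in the same way.

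Let $G(r)=(\Delta(0)-\Delta(r))/(\Delta(0)-\Delta(R))$. This function is continuous and strictly increasing, with $G(0)=0$ and $G(R)=1$. The distortion constraint gives
\[
g\le\E G(\rho)\le\pi_2+(\pi_n-\pi_2)G(R/2)+G(R/n).
\]
Hence
\[
\liminf_{\M\to\infty}\pi_2\ge g-\frac{G(R/n)}{1-G(R/2)} .
\]
Letting $n\to\infty$ shows that $\liminf\pi_2\ge g$. A server that guesses a file with the largest allocation is correct whenever $\rho>R/2$. Therefore $L\ge\pi_2$, and $L\to g$.

\section{Proof of Theorem~\ref{thm:white}}\label{app:white}

\textbf{Part (a).} Put $f(r)=\exp(-te^{-2r})$. By \eqref{eq:gibbs},
\[
I+\eta D\ge\ln\M-\E\ln\sum_mf(r_m),
\]
with equality exactly when $p_m\propto f(r_m)$ for every query. We must therefore maximize $\sum_mf(r_m)$ over $r\ge0$ with $\sum_mr_m\le R$. A maximizer exists, and it uses the whole rate because $f$ is strictly increasing.

Suppose that a maximizer has two distinct positive entries $a$ and $b$. Put $u=te^{-2a}$ and $v=te^{-2b}$. Then $f'(a)=2ue^{-u}$ and $f''(a)=2(u-1)f'(a)$, and likewise at $b$. Rate can be moved between the two entries in either direction, so $f'(a)=f'(b)$. This means that
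\[
\frac{u-v}{\ln u-\ln v}=1 .
\]
The logarithmic mean of two distinct positive numbers is smaller than their arithmetic mean, so $u+v>2$. Hence
\[
f''(a)+f''(b)=2f'(a)(u+v-2)>0,
\]
which contradicts maximality. All positive entries are therefore equal, and the maximum is $\max_NZ_N$. The condition $p_m\propto f(r_m)$ gives the stated value of $\tau$.

\textbf{Part (b).} Let $\mathcal K$ be the closed convex hull of all triples that dominate, coordinatewise, a triple of the form \eqref{eq:noisy}. Fix $\lambda,\eta>0$ and a profile, and write $R=\E\sum_mr_m$. Apply part (a) to the cyclic profile generated by each pair $(p(q),r(q))$, with budget $\sum_mr_m(q)$. For a zero budget, compare with the scheme $(\M,1,0)$ instead. Averaging over $q$ shows that $\lambda R+\eta D+I$ is at least the infimum of this linear functional over $\mathcal K$.

Suppose that $(R,D,I)\notin\mathcal K$. Then some linear functional is strictly smaller at this point than its infimum over $\mathcal K$. Its coefficients are nonnegative, since $\mathcal K$ is upward closed. As $\mathcal K\subseteq[0,\infty)^3$, strict separation survives a small increase of all three coefficients. This contradicts the previous paragraph. So the triple of every profile lies in $\mathcal K$.

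Solving \eqref{eq:noisy} for the least rate at given $(D,I)$ yields the function in the theorem, because the required rate is nonincreasing in $\tau$. Time-sharing achieves its lower convex envelope, and membership in $\mathcal K$ bounds the rate from below by the closure of that envelope. The envelope is finite and convex on the open set $D,I>0$, so it agrees with its closure there.

\section{Proof of Theorem~\ref{thm:e}}\label{app:e}

\textbf{Achievability.} For a posterior $p$ and each $m$ with $p_m>0$, let $N_m=\min\{\M,\lfloor e/p_m\rfloor\}$. We claim that
\begin{equation}\label{eq:round}
\sum_mp_m\ln(p_mN_m)\ge0 .
\end{equation}
Let $\mathcal B=\{m:p_m>e/\M\}$ and $\mu=\sum_{m\in\mathcal B}p_m$. For $m\in\mathcal B$, put $z=e/p_m$. Then $N_m=\lfloor z\rfloor\ge2$, and
\[
z\ln\frac z{N_m}\le(N_m+1)\ln\Bigl(1+\frac1{N_m}\Bigr)\le3\ln\frac32<\frac e2 .
\]
Thus $\ln(p_mN_m)=1-\ln(z/N_m)\ge1-p_m/2$. The indices in $\mathcal B$ therefore contribute at least $\mu-\mu^2/2$ to \eqref{eq:round}. The other indices have $N_m=\M$. By the log-sum inequality, they contribute at least $(1-\mu)\ln(1-\mu)\ge-\mu+\mu^2/2$. This proves \eqref{eq:round}.

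The new scheme draws a pair $(q,m)$ with probability $P_Q(q)p_m(q)$, independently of the actual request. It then runs the subset scheme $(N_m(q),r_m(q))$. Its distortion is $\E\sum_mp_m\Delta(r_m)=D$. Its expected rate is $\E\sum_mp_mN_mr_m\le eR$. By \eqref{eq:round}, its leakage is
\[
\ln\M-\E\sum_mp_m\ln N_m\le\ln\M-\E H(p)=I .
\]

\textbf{Sharpness.} Let $S\equiv1$, and fix $\tau,\delta\in(0,1)$. Put $\ell=\ln\M$, and define $R$ by $e^{-2R}=1/(\ell\ln\ell)$. As $\M\to\infty$, the noisy subset scheme $(1,\tau,R)$ has rate $R$ and
\begin{equation}\label{eq:target}
1-D=\tau\Bigl(1-\frac1{\ell\ln\ell}\Bigr),\qquad I=\tau\ell-h(\tau)+o(1).
\end{equation}
Let $\kappa=e^{h(\tau)/\tau}$ and $c=\ell+1-\ln\kappa-\delta$. We show that, for large $\M$, all $N\in[\M]$ and $\rho\ge0$ satisfy
\begin{equation}\label{eq:dual}
\ln\frac{\M}{N}+\frac{N\rho}{\kappa R}\ge c\,(1-e^{-2\rho}).
\end{equation}

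First suppose that $\rho\le\ell^{-2}$. The right side is at most $2c\rho=o(1)$. If $N\le\M/2$, the left side is at least $\ln2$. If $N>\M/2$, then $N/(\kappa R)\ge2c$. In both cases \eqref{eq:dual} holds.

Now suppose that $\rho>\ell^{-2}$. Applying $z\ge1+\ln z$ to $z=N\rho/(\kappa R)$ shows that the left side is at least $c+\delta+\ln(\rho/R)$. It thus suffices to prove
\[
\delta+\ln(\rho/R)+ce^{-2\rho}\ge0 .
\]
This is clear if $\rho\ge e^{-\delta}R$. Otherwise, $ce^{-2\rho}\ge c(\ell\ln\ell)^{-e^{-\delta}}$, which exceeds a fixed positive power of $\ell$, while $\ln(R/\rho)\le\ln(R\ell^2)=O(\ln\ell)$. This proves \eqref{eq:dual}.

Consider any time-sharing of subset schemes with mean rate $R'$, distortion at most $D$, and leakage at most $I$. Averaging \eqref{eq:dual} and using \eqref{eq:target} gives
\[
\frac{R'}{\kappa R}\ge c(1-D)-I=\tau(1-\delta)+o(1).
\]
Hence $R'/R\ge(1-\delta)\kappa\tau-o(1)$. Finally, $\kappa\tau=(1-\tau)^{-(1-\tau)/\tau}$ tends to $e$ as $\tau\to0$. Since $\delta$ is arbitrary, no constant smaller than $e$ suffices.

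\end{document}
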